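\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Game-based coalescence under arbitrary pairing: asymptotically sharp time bounds for regular payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coalescence model of Ma, Du and Zheng, $n$ agents merge through a bimatrix game played by two groups at a time. For general payoffs, their upper and lower bounds on the expected coalescence time differ by a factor exponential in $n$. We find the asymptotically best bounds when the payoffs are regular, meaning that the equilibrium probability of cooperation has a positive limit at distance zero. If the initial states are bounded and their empirical distribution converges to $\mu$, then the least and greatest expected times over all pairing rules are $\kappa^-n+o(n)$ and $\kappa^+n+o(n)$, where $\kappa^\pm$ are the values of two explicit linear programs. If the initial states also lie in the convex hull of the support of $\mu$, we obtain the exact exponential rate of the greatest probability of coalescing at a time $T\sim tn$, $t>1$. In contrast, suppose that the probability of cooperation at distance $\xi$ vanishes like $\xi^a$, and that the initial states are i.i.d.\ with a bounded, compactly supported density on $\mathbb R^m$. Then the greatest expected time is $(n!)^{a/m+o(1)}$ with high probability. Two examples are solved in closed form.
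\end{abstract}

\section{Introduction}\label{s1}

How long a population needs to reach agreement is a basic question in opinion dynamics \cite{HK} and in the control of autonomous agents \cite{JLM}. Coalescence is a strong form of agreement, in which agents that have met behave as a single unit from then on. Its duration has been studied for random walks on graphs \cite{Cox,CEOR,KMS} and for teams of robots \cite{PS}. Merging at distance-dependent rates appears in the metric coalescent \cite{Lan}.

Ma, Du and Zheng \cite{MDZ} made merging a strategic decision. At each time two groups play a game, and they merge with a probability that depends on their distance. The main results of \cite{MDZ} are that the coalescence time $K^*$ is finite with probability one, and that
\begin{gather}
\tbinom{T-1}{n-2}p_{low}^{n-1}(1-p_{up})^{T+1-n}\le \PP(K^*=T)\le \tbinom{T-1}{n-2}p_{up}^{n-1}(1-p_{low})^{T+1-n},\label{old1}\\
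(n-1)\,p_{low}^{n-1}/p_{up}^{n}\le \EE(K^*)\le (n-1)\,p_{up}^{n-1}/p_{low}^{n}.\label{old2}
\end{gather}
Here $p_{low}$ and $p_{up}$ bound the merging probability, and the pairs may be chosen in any way. Exact formulas are given there for proportional power payoffs, for which the merging probability is constant. To our knowledge, \eqref{old1} and \eqref{old2} have not been improved.

The two sides of \eqref{old2} differ by the factor $(p_{up}/p_{low})^{2n-1}$. A standard coupling reduces this to $p_{up}/p_{low}$, but does not in general give the right constants. The reason is that merging uses up and moves the states, so that groups at a favourable distance need not remain available. Finding the best bounds is thus a control problem in which the control is the choice of the pair. Controlled merging has been treated through mean-field limits on a finite horizon \cite{CK}, following \cite{GGL}, and at the level of the kinetic equation \cite{Sar}. In those works the controller adjusts a parameter of the rates. Here it selects individual groups, and the process runs until one group is left.

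Call the payoffs regular if the equilibrium probability of cooperation has a positive limit at distance zero. We prove the following.
\begin{itemize}
\item For regular payoffs and bounded initial states with a limiting distribution $\mu$, we replace both sides of \eqref{old2} by bounds that are attained up to $o(n)$ (Theorem \ref{t:mean}). If the states lie in the convex hull of the support of $\mu$, we also find the optimal exponent for the upper bound in \eqref{old1} when $T/n\to t>1$ (Theorem \ref{t:ld}). These are the main results.
\item For all payoffs, we give non-asymptotic bounds (Theorem \ref{t:fin}) and correct the choice of $p_{low},p_{up}$ made in \cite{MDZ} (Remark \ref{r:gap}).
\item We solve the linear programs under a convexity and symmetry condition (Theorem \ref{t:closed}). When cooperation vanishes like a power of the distance and the states are i.i.d.\ with a bounded, compactly supported density, we show that the greatest expected time grows factorially and find the exponent (Theorem \ref{t:deg}).
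\end{itemize}

Several general ideas are borrowed. Bounding a hitting time by a potential is drift analysis \cite{Haj}. Linear programming relaxations are standard in dynamic matching \cite{GW} and weakly coupled decision processes \cite{GA}, and so is letting a real system follow a virtual one \cite{NS,HXCW}. Entropy formulas for optimal exponential rates occur in risk-sensitive control \cite{AB}. The second moment argument for Theorem \ref{t:deg} is modelled on random number partitioning \cite{KKLO}.

Section \ref{s2} recalls the game and a duality lemma. Section \ref{s3} contains the results and their proofs, Section \ref{s4} gives examples, and Section \ref{s5} concludes.

We write $\|\cdot\|$ for the Euclidean norm. For a compact metric space $E$, $C(E)$ is the space of continuous real functions, and $\mathcal P(E)$ is the set of probability measures with the weak topology. Relative entropy is denoted by $\KL(\cdot\|\cdot)$.

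\section{Preliminaries}\label{s2}

\subsection{The coalescence game}

We recall the game of \cite{MDZ}. Two groups with states $x,y\in\mathbb R^m$ at distance $\xi$ each cooperate ($C$) or defect ($D$). The outcome lies in $\mathcal O=\{CC,CD,DC,DD\}$. The groups merge at $(x+y)/2$ after $CC$, at $y$ after $CD$, and at $x$ after $DC$. Nothing changes after $DD$. Merging earns $g(\xi)$ and moving a distance $s$ costs $f(s)$, where $f,g$ are continuous, strictly increasing and zero at $0$.

If $f(\xi)<g(\xi)$, then in the symmetric mixed equilibrium the players cooperate independently with probability
\[
c(\xi)=\frac{g(\xi)-f(\xi)}{g(\xi)-f(\xi)+f(\xi/2)}\in(0,1).
\]
The law $P(\xi)$ of the outcome and the merging probability $p(\xi)$ are therefore given by
\[
P_{CC}=c^2,\quad P_{CD}=P_{DC}=c(1-c),\quad P_{DD}=(1-c)^2,\quad p=c(2-c).
\]
A midpoint can coincide with the state of another group. At $\xi=0$ all payoffs vanish and every strategy pair is an equilibrium, so we fix a value $c(0)\in(0,1]$ by convention.

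\begin{definition}
The payoffs are \emph{regular} if $\lim_{\xi\downarrow0}c(\xi)$ exists and is positive. In that case $c(0)$ is taken to be this limit.
\end{definition}

The power payoffs of \cite{MDZ} are regular. So is every pair with finite right derivatives $g'(0)>f'(0)$.

\subsection{A duality lemma}

\begin{lemma}\label{l:dual}
Let $E,\Omega$ be compact metric spaces and let $A:C(\Omega)\to C(E)$ be bounded and linear. Let $F:\mathcal P(E)\to[0,\infty]$ be convex, lower semicontinuous and not identically $\infty$. For $\mu\in\mathcal P(\Omega)$, with $\min\emptyset=\infty$,
\[
\min\{F(\pi):A^*\pi=\mu\}=\sup_{\phi\in C(\Omega)}\ \inf_{\pi\in\mathcal P(E)}\Big\{F(\pi)+\int A\phi\,d\pi-\int\phi\,d\mu\Big\}.
\]
\end{lemma}

Indeed, the left side is a proper convex function of the signed measure $\mu$. Its sublevel sets are continuous images of compact sets, so it is weak* lower semicontinuous. By the Fenchel--Moreau theorem \cite[Lemma 4.5.8]{DZ} it equals its biconjugate, which is the right side.

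We also use two standard facts \cite[Section 1.4]{DE}. Relative entropy is jointly convex and lower semicontinuous. Moreover, for a probability vector $P$ and a real vector $v$,
\begin{equation}\label{gibbs}
\min_q\Big\{\KL(q\|P)+\sum_oq_ov_o\Big\}=-\log\sum_oP_oe^{-v_o},
\end{equation}
where $q$ ranges over probability vectors.

\section{The coalescence time of multiple agents}\label{s3}

There are $n\ge3$ agents, each forming its own group at time $0$. We make two standing assumptions.

Assumption 1: The initial states $x_1,\dots,x_n$, which may depend on $n$, lie in a fixed compact convex set $\Omega\subset\mathbb R^m$ of diameter $R>0$, and $f<g$ on $(0,R]$.

Assumption 2: At each time $k=1,2,\dots$ two groups play. Given the past and the chosen pair, the outcome has law $P(\xi_k)$, where $\xi_k$ is their distance.

\begin{definition}
A \emph{pairing rule} chooses each pair from the initial states, the earlier pairs and outcomes, and its own independent randomness. The \emph{coalescence time} $K^*$ is the time of the $(n-1)$th merger.
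\end{definition}

\subsection{Bounds for a fixed number of agents}

For given initial states, only finitely many distances can ever occur between two coexisting groups. Let $p_->0$ and $p_+$ be the least and greatest values of $p$ at these distances. Let $\mathrm{NB}(r)$ be the time of the $(n-1)$th success in independent trials with success probability $r$.

\begin{theorem}\label{t:fin}
For all payoffs and every rule, $K^*$ is stochastically larger than $\mathrm{NB}(p_+)$ and smaller than $\mathrm{NB}(p_-)$. In particular, $K^*<\infty$ with probability one and
\[
(n-1)/p_+\le\EE(K^*)\le(n-1)/p_-.
\]
If $p_+<1$ and $\gamma=\log\frac{p_+(1-p_-)}{p_-(1-p_+)}$, then for $T\ge n-1$,
\begin{equation}\label{point}
\PP(K^*=T)\ge p_-\,e^{-\gamma\sqrt T/2}\binom{T-1}{n-2}\min_{r\in\{p_-,p_+\}}r^{n-2}(1-r)^{T+1-n}.
\end{equation}
\end{theorem}

{\it Proof.} Realize a merger at time $k$ as the event $U_k\le p(\xi_k)$, with $U_k$ independent and uniform on $[0,1]$. This event contains $\{U_k\le p_-\}$ and is contained in $\{U_k\le p_+\}$, which gives the comparison.

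For \eqref{point}, let $b$ be uniform among the binary strings of length $T-1$ with $n-2$ ones. Let $r_k\in[p_-,p_+]$ be the probability of a merger at time $k$, given that the earlier merger indicators are $b_1,\dots,b_{k-1}$. Put $q_k=\EE(b_k\mid b_1,\dots,b_{k-1})$ and $h(q,r)=q\log r+(1-q)\log(1-r)$. By Jensen's inequality,
\[
\PP(K^*=T)\ge p_-\binom{T-1}{n-2}\exp\sum_{k=1}^{T-1}\EE\, h(q_k,r_k).
\]
Now $q_k$ equals the average of the negatively correlated variables $b_k,\dots,b_{T-1}$. Hence its mean is $q=(n-2)/(T-1)$, and $\EE|q_k-q|\le1/(2\sqrt{T-k})$. Also
\[
h(q_k,r_k)=h(q,r_k)+(q_k-q)\log\frac{r_k}{1-r_k},
\]
where the logarithm lies in a fixed interval of length $\gamma$. Since $h(q,\cdot)$ is concave,
\[
\EE\, h(q_k,r_k)\ge\min_{r\in\{p_-,p_+\}}h(q,r)-\frac{\gamma}{4\sqrt{T-k}}.
\]
Summing over $k$ gives \eqref{point}. $\blacksquare$

For fixed $p_-<p_+<1$ and $T/n\to t>1$, \eqref{point} exceeds the lower bound in \eqref{old1}, taken with the same constants, by an exponential factor.

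\begin{remark}\label{r:gap}
The proof of \cite[Lemma 2]{MDZ} takes $p_{low}$ and $p_{up}$ from the interval between the least and greatest \emph{initial} distances. Midpoints can, however, create smaller distances. Let $f(\xi)=\xi$ and $g(\xi)=\xi+\xi^2/2$, so that $c(\xi)=\xi/(1+\xi)$. Start from $-1,\varepsilon,1$ with $0<\varepsilon<1/2$, and pair the outer agents first. With probability $4/9$ they merge at $0$, so $\EE(K^*)\ge2/(9\varepsilon)$, although all initial distances lie in $[1/2,2]$. The bounds \eqref{old1} and \eqref{old2} are valid with $p_-,p_+$ in place of $p_{low},p_{up}$.
\end{remark}

\subsection{Sharp bounds: general regular payoffs}

In this subsection the payoffs are regular, so $c$ and $p$ are continuous and positive on $[0,R]$. Put $p_*=\min_{[0,R]}p$. For $\phi:\Omega\to\mathbb R$, let $\partial\phi(x,y,o)$ be the amount by which the outcome $o$ lowers the sum of $\phi$ over all groups:
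\[
\partial\phi(x,y,o)=
\begin{cases}
\phi(x)+\phi(y)-\phi(\frac{x+y}2),&o=CC,\\
\phi(x),&o=CD,\\
\phi(y),&o=DC,\\
0,&o=DD.
\end{cases}
\]
With $c$ and $P$ evaluated at $\|x-y\|$, define on $\Omega^2$
\begin{align*}
L\phi(x,y)&=\sum_oP_o\,\partial\phi(x,y,o)=c\,\big(\phi(x)+\phi(y)\big)-c^2\phi\big(\tfrac{x+y}2\big),\\
H\phi(x,y)&=\log\sum_oP_o\,e^{-\partial\phi(x,y,o)}.
\end{align*}

\begin{lemma}\label{l:pot}
Let $\phi\in C(\Omega)$ and take any rule. If $L\phi\ge1$, then $\EE(K^*)\le\sum_i\phi(x_i)-\min\phi$. If $L\phi\le1$, then $\EE(K^*)\ge\sum_i\phi(x_i)-\max\phi$. For every $\phi$ and $T$,
\[
\log\PP(K^*=T)\le\sum_i\phi(x_i)-\min\phi+T\max H\phi .
\]
\end{lemma}

{\it Proof.} Let $\Phi_k$ be the sum of $\phi$ over the groups at time $k$, and let $u_k,v_k$ be the states that play at time $k$. The increments of $\Phi_k$ are bounded and $\EE(K^*)<\infty$. Optional stopping therefore gives
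\[
\Phi_0-\EE(\Phi_{K^*})=\EE\sum_{k\le K^*}L\phi(u_k,v_k).
\]
Moreover, $\exp(\Phi_k-k\max H\phi)$ stopped at $K^*$ is a positive supermartingale. All three claims follow, because $\min\phi\le\Phi_{K^*}\le\max\phi$. $\blacksquare$

For $\mu\in\mathcal P(\Omega)$, optimizing these bounds over $\phi\in C(\Omega)$ leads to
\begin{gather}
\kappa^-=\sup\Big\{\int\phi\,d\mu:L\phi\le1\Big\},\qquad
\kappa^+=\inf\Big\{\int\phi\,d\mu:L\phi\ge1\Big\},\label{kappa}\\
I(t)=\sup_\phi\Big\{-\int\phi\,d\mu-t\max H\phi\Big\}.\label{rate}
\end{gather}
Since $L1=p$ and $L\phi(x,x)=p(0)\phi(x)$, we have
\begin{equation}\label{order}
1\le\kappa^-\le1/p(0)\le\kappa^+\le1/p_*.
\end{equation}
To show that these quantities are attained, we first describe the frequencies with which a rule should use pairs and outcomes.

\begin{definition}
For $t>0$, a \emph{$t$-plan} is a measure $\pi\in\mathcal P(\Omega^2\times\mathcal O)$ such that
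\begin{equation}\label{balance}
t\int\partial\phi\,d\pi=\int\phi\,d\mu\qquad\text{for all }\phi\in C(\Omega).
\end{equation}
The \emph{cost} of any $\pi\in\mathcal P(\Omega^2\times\mathcal O)$, with marginal $\bar\pi$ on $\Omega^2$, is
\[
\Ent(\pi)=\KL(\pi\|\bar\pi\otimes P)=\int\KL\big(\pi(\cdot|x,y)\,\big\|\,P(\|x-y\|)\big)\,d\bar\pi .
\]
\end{definition}

Equation \eqref{balance} is an identity between signed measures, so it extends to bounded Borel $\phi$.

\begin{lemma}\label{l:plan}
For $t>0$, $I(t)$ is the minimum of $t\Ent(\pi)$ over $t$-plans. A $t$-plan of cost zero exists if and only if $\kappa^-\le t\le\kappa^+$.
\end{lemma}

{\it Proof.} The map $\pi\mapsto\bar\pi\otimes P$ is affine and continuous, so $\Ent$ is convex and lower semicontinuous. By \eqref{gibbs},
\[
\inf_\pi\Big\{\Ent(\pi)+\int\partial\phi\,d\pi\Big\}=-\max H\phi.
\]
Lemma \ref{l:dual} with $F=t\Ent$ and $A=t\partial$ gives the first claim.

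Next let $F$ be $0$ on $\{\Ent=0\}$ and $\infty$ elsewhere. By Lemma \ref{l:dual}, a plan of cost zero exists if $t\min L\phi\le\int\phi\,d\mu$ for all $\phi$. Suppose $\kappa^-\le t\le\kappa^+$. If $\min L\phi\ne0$, the inequality follows by using $\phi/\min L\phi$ in \eqref{kappa}: in $\kappa^+$ if the minimum is positive, and in $\kappa^-$ if it is negative. If $\min L\phi=0$, add a positive constant to $\phi$ and let it tend to zero.

Conversely, a plan of cost zero satisfies $\int\phi\,d\mu=t\int L\phi\,d\bar\pi$, which forces $\kappa^-\le t\le\kappa^+$. $\blacksquare$

A plan does not say in which order to merge, and the states it calls for need not be present. We first execute it on tokens, which may be created at will.

Suppose that $\mu_n=\frac1n\sum_i\delta_{x_i}\to\mu$ weakly. Fix a $t$-plan $\pi$, $\varepsilon\in(0,1)$ and $\eta>0$. Using a grid with $\mu$-null faces, cut $\Omega$ into finitely many \emph{blocks} $B$ of diameter at most $\eta$, so that $\mu_n(B)\to\mu(B)$. Cut the blocks into $O(\log^mn)$ \emph{cells} of diameter at most $\delta=\eta/\log_2n$.

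Let $N=\lfloor(1-\varepsilon)tn\rfloor$ and let $(X_k,Y_k,O_k)$, $k\le N$, be i.i.d.\ with law $\pi$. Write $d_k=\|X_k-Y_k\|$. Initially there are no tokens. At step $k$, pick up the oldest token in the cell of $X_k$, and then the oldest remaining token in the cell of $Y_k$. Whenever the cell is empty, create a token there instead. Then act according to $O_k$:
\begin{itemize}
\item after $DD$, return both tokens to their cells;
\item after $CD$ return only the second, and after $DC$ only the first;
\item after $CC$, replace them by one token in the cell of $(X_k+Y_k)/2$ (this does not count as a creation).
\end{itemize}
Let $M$ be the number of steps with $O_k\ne DD$. By \eqref{balance} with $\phi=1$, $\EE(M)=N/t$. We say that a group of $s$ agents \emph{fits} a token if its state is within $2\eta+\delta\log_2s$ of the token's cell.

\begin{lemma}\label{l:token}
(a) Let $\mathcal G$ be the event that $|M-(1-\varepsilon)n|\le n^{3/4}$ and that at most $(1-\varepsilon)n\mu(B)+n^{3/4}$ tokens are created in each block $B$. Then $\PP(\mathcal G)\to1$.

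(b) Suppose that two groups fit the two tokens picked up at step $k$. Then their distance differs from $d_k$ by at most $8\eta$. If they play and the outcome is $O_k$, the resulting groups fit the resulting tokens.
\end{lemma}

{\it Proof.} (a) For a cell $A$, put $S_k(A)=\sum_{j\le k}\partial\mathbf 1_A(X_j,Y_j,O_j)$. The number of tokens in $A$ after step $k$ is the number created there so far, minus $S_k(A)$. After a step that creates a token in $A$, that cell holds at most two tokens. Hence at most $2+\max_{0\le k\le N}S_k(A)$ tokens are ever created in $A$.

By \eqref{balance}, $S_k(A)$ has bounded i.i.d.\ increments with mean $\mu(A)/t$. Hoeffding's inequality and a union bound show that, with probability tending to one, $|S_k(A)-k\mu(A)/t|\le n^{2/3}$ for all $k\le N$ and all $A$. Now sum over the $O(\log^mn)$ cells, noting that $M=\sum_AS_N(A)$.

(b) Let the group sizes be $s_1,s_2$. The states are within $2\eta+\delta\log_2s_i+\delta\le4\eta$ of $X_k$ and $Y_k$ respectively, which gives the first claim. Their midpoint is then within
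\[
2\eta+\delta\log_2(2\sqrt{s_1s_2})\le2\eta+\delta\log_2(s_1+s_2)
\]
of $(X_k+Y_k)/2$, which settles the outcome $CC$. For the other outcomes, each surviving state and its cell are unchanged, and group sizes do not decrease. $\blacksquare$

\begin{theorem}\label{t:mean}
Suppose that the payoffs are regular and $\mu_n\to\mu$ weakly. Then
\[
\inf_{\rm rules}\EE(K^*)=\kappa^-n+o(n),\qquad \sup_{\rm rules}\EE(K^*)=\kappa^+n+o(n).
\]
Moreover, for every $t\in[\kappa^-,\kappa^+]$ there is a sequence of rules with $\EE|K^*/n-t|\to0$.
\end{theorem}

{\it Proof.} By Lemma \ref{l:pot}, $\kappa^--o(1)\le\EE(K^*)/n\le\kappa^++o(1)$ uniformly over rules. It remains to prove the last assertion. Take a $t$-plan $\pi$ of cost zero, so that $\pi=\bar\pi\otimes P$, and put
\[
\omega=\eta+\max\{|c(\xi)-c(\xi')|:\xi,\xi'\in[0,R],\ |\xi-\xi'|\le8\eta\}.
\]

{\it The rule.} The rule draws $(X_k,Y_k)$ from $\bar\pi$ and runs the token process. Each token is either \emph{void} or \emph{carried} by a group that fits it, with different groups for different tokens. A token created in block $B$ is given to an unused agent of $B$ if one is left, and is void otherwise. A group that loses its token is set aside. There are two kinds of step.

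If both tokens are carried, their groups play. By Lemma \ref{l:token}(b), the law of the outcome is within $2\omega$ of $P(d_k)$ in total variation. From the observed outcome, the rule generates $O_k$ with law $P(d_k)$ by a maximal coupling. If the two outcomes agree, the resulting groups carry the resulting tokens. Otherwise we speak of a \emph{mismatch}, and the resulting tokens, at most two, become void.

If a token is void, the step is \emph{idle}. No game is played and no time passes, and the rule draws $O_k$ from $P(d_k)$. Returned tokens keep their status. The token produced by $CC$ is void, with one exception: if $d_k=0$ and one of the two tokens was carried, its group carries the new token.

In both cases the triple has conditional law $\pi$ given the past, so Lemma \ref{l:token} applies. After step $N$, the rule pairs the remaining groups arbitrarily.

{\it Few steps are idle.} On $\mathcal G$ and for large $n$, no block with $\mu(B)>0$ runs out of agents, so only $O(n^{3/4})$ tokens are created void. The expected number of tokens that are created void or made void by a mismatch is thus at most $4\omega N+o(n)$.

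Once its tokens are picked up, an idle step cannot increase the number of void tokens. It decreases this number with conditional probability at least $\rho(d_k)$, where $\rho(\xi)=c(\xi)(1-c(\xi))$ for $\xi>0$ and $\rho(0)=c(0)$. Therefore
\[
\EE\sum_{k\text{ idle}}\rho(d_k)\le4\omega N+o(n).
\]
Let $Z$ count the idle steps and the mismatches. Treating the steps with $\rho(d_k)<\sqrt\omega$ separately, we obtain
\[
\EE(Z)\le\theta n+o(n),\qquad\theta=t\big(\PP(\rho(d_1)<\sqrt\omega)+4\sqrt\omega+2\omega\big).
\]
Since $\rho$ is positive everywhere, $\theta\to0$ as $\eta\to0$.

{\it The total time.} The $N$ steps contain between $N-Z$ and $N$ games, and at least $M-Z$ mergers. The conditional expectation of the remaining time is at most $(n-M+Z)/p_*$. Hence
\[
\limsup_{n\to\infty}\EE|K^*/n-t|\le\varepsilon t+\theta+(\varepsilon+\theta)/p_*.
\]
Letting $\varepsilon$ and $\eta$ tend to zero sufficiently slowly with $n$ completes the proof. $\blacksquare$

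\begin{theorem}\label{t:ld}
Suppose that the payoffs are regular, $\mu_n\to\mu$ weakly, and $\Omega$ is the convex hull of the support of $\mu$. If the integers $T_n$ satisfy $T_n/n\to t\in(1,\infty)$, then
\[
\lim_{n\to\infty}\frac1n\log\sup_{\rm rules}\PP(K^*=T_n)=-I(t).
\]
Moreover, $I(t)=0$ if and only if $\kappa^-\le t\le\kappa^+$.
\end{theorem}

{\it Proof.} Lemma \ref{l:pot} gives the upper bound, and Lemma \ref{l:plan} gives the last sentence. For the lower bound we may assume $I(t)<\infty$. Take a $t$-plan $\pi$ with $t\Ent(\pi)=I(t)$, and fix $\varepsilon\in(0,1)$.

If $c(0)=1$, three outcomes have probability zero at distance zero, and small distances need separate treatment. In that case, call $(x,y)$ \emph{close} if $\|x-y\|<\eta_0$. As $\Ent(\pi)<\infty$, the set $\{x=y,\ o\ne CC\}$ is $\pi$-null. We can therefore choose $\eta_0\in(0,R/2)$ so that
\[
\pi(\text{close},\ o\ne CC)<\varepsilon,\qquad c^2\ge e^{-\varepsilon}\ \text{ on }[0,2\eta_0],
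\]
and we require $8\eta\le\eta_0/2$. If $c(0)<1$, no pair is called close. The four functions $P_o$ are continuous and positive on $[\eta_0/2,R]$ in the first case, and on $[0,R]$ in the second. So for small enough $\eta$,
\begin{equation}\label{ratio}
P_o(\xi)\ge e^{-\varepsilon}P_o(\|x-y\|)\quad\text{if $(x,y)$ is not close and }\big|\xi-\|x-y\|\big|\le8\eta .
\end{equation}
Reserve two agents at distance at least $R/2$, which exist for large $n$. The rule has three stages. If a stage fails, the rule continues arbitrarily.

{\it Stage 1: supplying the null blocks.} Let $\mu(B)=0$ and $z\in B$. By the hypothesis on $\Omega$, for some $j$ there are points $z_1,\dots,z_{2^j}$ in the support of $\mu$, possibly repeated, whose mean is within $\eta/2$ of $z$. For large $n$, a fraction of the agents that is bounded away from zero lies within $\eta/2$ of each $z_i$. Take one such agent for each $i$, and pair them along a complete binary tree. If all outcomes are $CC$, the resulting group is within $\eta$ of $z$, so it fits every token in $B$.

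We make $\lceil n^{3/4}\rceil$ such groups for each null block. This uses $O(n^{3/4})$ agents and games. Since $\min c>0$, it succeeds with probability $e^{-o(n)}$.

{\it Stage 2: following the plan.} The rule draws $(X_k,Y_k)$ from $\bar\pi$ and runs the token process. A created token is given to an unused agent of its block, or to an unused group from Stage 1 if the block is null.

If $(X_k,Y_k)$ is not close, the two groups play and $O_k$ is the observed outcome. If it is close, the rule itself draws $O_k$ from $\pi(\cdot|X_k,Y_k)$. When this draw is $CC$, the groups play, and the stage fails unless the outcome is $CC$. For any other draw no game is played, and the group of a removed token is set aside.

For sequences of triples in $\mathcal G$ and large $n$, the supply of groups does not run out. By Lemma \ref{l:token}(b), every token is then carried by a group that fits it. Put
\[
\lambda(x,y,o)=\log\frac{\pi(o|x,y)}{P_o(\|x-y\|)}
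\]
for pairs that are not close, and $\lambda=0$ for close pairs. Then $\lambda$ is $\pi$-integrable. Since conditional relative entropies are nonnegative, $\int\lambda\,d\pi\le\Ent(\pi)$.

Consider the law of the sequence of triples, restricted to runs that do not fail. By \eqref{ratio} and the choice of $\eta_0$, on $\mathcal G$ it dominates the measure
\[
\exp\Big(-\varepsilon N-\sum_{k\le N}\lambda(X_k,Y_k,O_k)\Big)\,d\pi^{\otimes N}.
\]
Let $Z$ be the number of steps without a game. By Lemma \ref{l:token}(a) and the law of large numbers, with $\pi^{\otimes N}$-probability tending to one, $\mathcal G$ holds, $Z\le\varepsilon N$, and $\sum_k\lambda\le N(\Ent(\pi)+\varepsilon)$. Thus for large $n$ the stage is completed, with $\mathcal G$ holding and $Z\le\varepsilon N$, with probability at least $\frac12e^{-n(I(t)+2\varepsilon t)}$.

{\it Stage 3: finishing at time $T_n$.} In total we need $n-1$ mergers and $T_n-n+1$ outcomes $DD$, the last game being a merger. So far there have been at least $M-Z$ mergers, and between $N-M-Z$ and $N-M$ outcomes $DD$. The numbers $n_1$ of missing mergers and $n_0$ of missing outcomes $DD$ therefore satisfy
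\[
1\le n_1\le\varepsilon n+Z+o(n),\qquad
\varepsilon(t-1)n-o(n)\le n_0\le\varepsilon(t-1)n+Z+o(n).
\]
In particular $n_0\ge0$ for large $n$, because $t>1$. Let the reserved agents play $n_0$ times, and then pair groups arbitrarily. The probability of $n_0$ outcomes $DD$ followed by $n_1$ mergers is at least
\[
\Big(\min_{[R/2,R]}P_{DD}\Big)^{n_0}p_*^{\,n_1}\ge e^{-C_0\varepsilon n-o(n)},
\]
where $C_0$ does not depend on $\varepsilon$. On this event $K^*=T_n$. Multiplying the probabilities of the three stages and letting $\varepsilon\to0$ gives the lower bound. $\blacksquare$

\subsection{Sharp bounds: special cases}

For a class of regular payoffs, the programs \eqref{kappa} can be solved explicitly. Define
\[
\tau(\xi)=\frac1{2c(\xi)}+\frac{c(\xi)}{2p(0)}=\frac1{p(0)}+\frac{1-p(\xi)/p(0)}{2c(\xi)}.
\]

\begin{theorem}\label{t:closed}
Let the payoffs be regular and let $\Omega$ be a ball centred at $0$. If $s\mapsto\tau(\sqrt s)$ is convex and nondecreasing on $[0,R^2]$, then every rule satisfies
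\[
\frac{n-1}{p(0)}\le\EE(K^*)\le\sum_i\tau(2\|x_i\|)-\frac1{p(0)}.
\]
If in addition $\mu$ is invariant under $x\mapsto-x$, then $\kappa^-=1/p(0)$ and $\kappa^+=\int\tau(2\|x\|)\,d\mu$. If $\tau(\sqrt s)$ is instead concave and nonincreasing, the same holds with the inequalities reversed and $\kappa^-,\kappa^+$ exchanged.
\end{theorem}

{\it Proof.} Since $\tau\ge\tau(0)=1/p(0)$, we have $p\le p(0)$. Thus the constant $\phi=1/p(0)$ satisfies $L\phi\le1$. Lemma \ref{l:pot} and \eqref{order} give the lower bound and $\kappa^-=1/p(0)$.

Next let $\phi(x)=\tau(2\|x\|)$ and $\psi=\phi-1/p(0)$. Then $\psi(x)=F(\|x\|^2)$, where $F$ is convex and nonnegative with $F(0)=0$, and hence superadditive. For $x=z+h$ and $y=z-h$,
\[
\psi(x)+\psi(y)\ge2F(\|z\|^2+\|h\|^2)\ge2\psi(z)+2\psi(h).
\]
With $c$ and $p$ evaluated at $2\|h\|$, it follows that
\[
L\phi(x,y)\ge p/p(0)+2c\,\psi(h)+p\,\psi(z)=1+p\,\psi(z)\ge1.
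\]
This gives the upper bound and $\kappa^+\le\int\phi\,d\mu$.

Conversely, suppose $L\tilde\phi\ge1$. The pair $(0,0)$ gives $\tilde\phi(0)\ge1/p(0)$, and the pair $(x,-x)$ then gives $\tilde\phi(x)+\tilde\phi(-x)\ge2\phi(x)$. For symmetric $\mu$ we conclude that $\int\tilde\phi\,d\mu\ge\int\phi\,d\mu$. In the concave case $F$ is nonpositive and subadditive, and every inequality is reversed. $\blacksquare$

Without regularity the expected time need not be linear. The next result covers, for instance, the payoffs of Remark \ref{r:gap}, with $a=1$.

\begin{theorem}\label{t:deg}
Suppose that $\log c(\xi)/\log\xi\to a\in(0,\infty)$ as $\xi\downarrow0$. Let $x_1,\dots,x_n$ be i.i.d.\ with a fixed bounded Lebesgue density supported in $\Omega$. Then
\[
\frac1{n\log n}\log\sup_{\rm rules}\EE(K^*\mid x_1,\dots,x_n)\longrightarrow\frac am\qquad\text{in probability.}
\]
\end{theorem}

{\it Proof.} Fix $\varepsilon\in(0,1)$. We write $C_1$ for constants that do not depend on $n$.

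{\it Upper bound.} The difference of the states of two coexisting groups is $\sum_iw_ix_i$, where $w_i\in\{0\}\cup\{\pm2^{-j}:0\le j\le n-2\}$ and $\max_i|w_i|\ge1/n$. There are at most $(2n)^n$ such vectors $w$, and each satisfies $\PP(\|\sum_iw_ix_i\|\le r)\le C_1(nr)^m$. So with probability tending to one, all possible distances exceed $n^{-(1+\varepsilon)n/m}$. Since $p\ge c$, we then have $\log(1/p_-)\le((1+\varepsilon)a/m+o(1))\,n\log n$, and Theorem \ref{t:fin} applies.

{\it Lower bound.} Leaving one agent aside if necessary, let $n=2k$. For a permutation $\sigma$, define a chain by $U_1=x_{\sigma(1)}$ and $U_j=(U_{j-1}+x_{\sigma(j)})/2$ for $2\le j\le k$. Define $V_1,\dots,V_k$ in the same way from $x_{\sigma(k+1)},\dots,x_{\sigma(n)}$, and put
\[
W_\sigma=U_k-V_k=\sum_iw^\sigma_ix_i.
\]
Each weight $\pm2^{-j}$ occurs once for $1\le j\le k-2$ and twice for $j=k-1$. Let $r=n^{-(1-\varepsilon)n/m}$, let $v$ be the volume of a ball of radius $r$, and let $Z=\#\{\sigma:\|W_\sigma\|\le r\}$. We first show that $Z/\EE(Z)\to1$ in probability.

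The characteristic function $\chi$ of $x_1$ is in $L^2$. That of $W_\sigma$ is bounded by $|\chi(s/2)|^2$, and it converges pointwise to the nonnegative characteristic function $\Theta(s)=\prod_{j\ge1}|\chi(2^{-j}s)|^2$. Hence the density of $W_\sigma$ converges uniformly to a continuous density $h$, with $h(0)=(2\pi)^{-m}\int\Theta>0$. Thus $\EE(Z)\sim n!\,v\,h(0)$. By exchangeability, $\EE(Z^2)/(n!\,v)^2$ is the average over $\sigma$ of
\[
Q_\sigma=v^{-2}\,\PP(\|W_{\rm id}\|\le r,\ \|W_\sigma\|\le r).
\]
We claim that this average tends to $h(0)^2$. Write $w=w^{\rm id}$.

For all but a vanishing fraction of the $\sigma$, the sets $\{i:|w_i|\ge1/n\}$ and $\{i:|w_i^\sigma|\ge1/n\}$ are disjoint, as they have size $O(\log n)$. The remaining weights of each vector have total modulus $O(1/n)$. Along any sequence of such $\sigma$, the joint characteristic function of $(W_{\rm id},W_\sigma)$ therefore tends to $\Theta(s)\Theta(s')$. Keeping only the factors that belong to the weights $\pm1/2$, we bound its modulus by
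\[
\big|\chi(\tfrac s2+\alpha_1s')\chi(\tfrac{s'}2+\alpha_2s)\big|\cdot\big|\chi(\tfrac s2+\alpha_3s')\chi(\tfrac{s'}2+\alpha_4s)\big|,\qquad|\alpha_i|<1/n.
\]
Both factors converge in $L^2(\mathbb R^{2m})$, so the bound converges in $L^1$. By generalized dominated convergence and Fourier inversion, the joint density converges uniformly to $h\otimes h$. So $Q_\sigma\to h(0)^2$ uniformly over these $\sigma$.

To control the other permutations, let $J$ be the largest $j\in\{0,\dots,k-2\}$ for which $w^\sigma$ agrees with $w$, or with $-w$, on $\{i:|w_i|\ge2^{-j}\}$. The fraction of $\sigma$ with $J\ge j$ is at most $2(n-2j)!/n!\le2(e/n)^{2j}$. Suppose $J<k-2$, and let $w_{i_0}=1/2$. Then there is an index $i$ with
\[
|w_{i_0}w_i^\sigma-w_iw_{i_0}^\sigma|\ge2^{-J-3}.
\]
Indeed, if $w^\sigma_{i_0}=\varsigma/2$ with $\varsigma=\pm1$, choose $i$ with $|w_i|=2^{-J-1}$ and $w_i^\sigma\ne\varsigma w_i$. If $|w^\sigma_{i_0}|\le1/4$, choose $i$ with $w_i^\sigma=1/2$.

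Conditioning on all states except $x_{i_0}$ and $x_i$ now gives $Q_\sigma\le C_12^{mJ}$. If $J=k-2$, we use $Q_\sigma\le C_1/v$ instead. So $Q_\sigma$ is bounded on $\{J=0\}$, and $\{J\ge1\}$ contributes at most
\[
C_1\sum_{j\ge1}2^{mj}(e/n)^{2j}+\frac{C_1}{n!\,v}=o(1)
\]
to the average. This proves the claim, and Chebyshev's inequality gives $Z/\EE(Z)\to1$ in probability.

It remains to find chains that are not too unlikely to form. Put
\[
\Gamma_\sigma=-\sum_{j=2}^k\log c(\|U_{j-1}-x_{\sigma(j)}\|),
\]
and define $\Gamma'_\sigma$ likewise for the second chain. We have $-\log c(\xi)\le C_1(1+|\log\xi|)$, and $x_{\sigma(j)}$ has a bounded density and is independent of $U_{j-1}$. Hence $\EE(\Gamma_\sigma)\le C_1n$. Given the first chain, $W_\sigma$ has a uniformly bounded density, so Markov's inequality yields
\[
\PP(\Gamma_\sigma>\varepsilon n\log n,\ \|W_\sigma\|\le r)=o(v).
\]
The same holds for $\Gamma'_\sigma$, so the expected number of such permutations is $o(\EE(Z))$. With probability tending to one, some $\sigma$ therefore has $0<\|W_\sigma\|\le r$ and $\Gamma_\sigma,\Gamma_\sigma'\le\varepsilon n\log n$.

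Let the rule try to build these two chains. All outcomes are $CC$ with probability $e^{-2\Gamma_\sigma-2\Gamma'_\sigma}\ge n^{-4\varepsilon n}$. The rule then pairs the two resulting groups until they merge, which takes expected time $1/p(\|W_\sigma\|)\ge r^{-a+o(1)}$. Consequently
\[
\log\EE(K^*\mid x_1,\dots,x_n)\ge\big((1-\varepsilon)a/m-4\varepsilon-o(1)\big)\,n\log n.
\]
Since $\varepsilon$ is arbitrary, the theorem follows. $\blacksquare$

\begin{remark}
The proof shows that in this setting the bound $(n-1)/p_-$ of Theorem \ref{t:fin} has the correct logarithm to first order. The logarithm of the corrected upper bound in \eqref{old2} is of order $n^2\log n$.
\end{remark}

\section{Examples}\label{s4}

Take $g(\xi)=\xi$, $f(\xi)=\xi^2$ and $R=4/5$. Then
\[
c(\xi)=\frac{4(1-\xi)}{4-3\xi},\qquad\tau(\xi)=1+\frac{\xi^2}{8(1-\xi)(4-3\xi)},
\]
and $p$ decreases from $p(0)=1$ to $p(R)=3/4$. The power series of $\tau-1$ starts at $\xi^2$ and has nonnegative coefficients, so the convex case of Theorem \ref{t:closed} applies.

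First, place the agents at equal spacing on a circle of diameter $4/5$. Every rule satisfies
\[
n-1\le\EE(K^*)\le\tfrac54n-1,
\]
and by Theorem \ref{t:mean} both leading constants are optimal. For $n=20$ this gives the interval $[19,24]$. With the constants chosen in \cite{MDZ}, formula \eqref{old2} gives approximately $[0.08,\ 5.9\times10^3]$.

Second, place the agents at equal spacing on $[-2/5,2/5]$. Then $\kappa^-=1$ and
\[
\kappa^+=\frac54\int_0^{4/5}\tau(\xi)\,d\xi=1+\frac5{32}\Big(\frac4{15}+\log5-\frac{16}9\log\frac52\Big)\approx1.039.
\]
In both examples the upper bound of Theorem \ref{t:fin} is asymptotic to $4n/3$. The optimal constant thus depends on the initial distribution, and cannot be recovered from the range of $p$ alone.

\section{Conclusion}\label{s5}

For regular payoffs and bounded initial states with a limiting distribution, two linear programs give the least and greatest expected coalescence times up to $o(n)$. Under the convex hull condition of Theorem \ref{t:ld}, an entropy minimization gives the optimal exponent in the upper bound for $\PP(K^*=T)$ when $T/n\to t>1$. If cooperation vanishes like a power of the distance, the greatest expected time from the random initial states of Theorem \ref{t:deg} is factorial. We have not determined the exact exponent of the \emph{smallest} value of $\PP(K^*=T)$ over rules, for which we only have \eqref{point}. The fastest rule for non-regular payoffs also remains open.

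\end{document}
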